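# Efficient estimation of causal effects in continuous time with a nonparametric treatment process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lok (2008) proved that structural nested models in continuous time yield consistent and asymptotically normal estimators when the intensity of treatment changes follows a parametric model. We remove the parametric model and construct an estimator that attains the semiparametric efficiency bound. Suppose that the intensity is $\alpha$-Hölder in $d$ time-dependent covariates and that an outcome regression is $\beta$-Hölder in them, with $\alpha>0$ and $\beta\ge0$. One estimator is then efficient for all $\alpha+\beta>d/2$. No smoothness in time and no condition on the covariate distribution are needed. Root-$n$ estimation is impossible in the minimax sense when $\alpha+\beta<d/2$. For treatments that can be stopped, we also give necessary and sufficient conditions for identification.

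*Key words and phrases.* Counting processes, g-estimation, semiparametric efficiency, structural nested models, time-dependent confounding.

## 1. Introduction

In observational studies, treatment is started and stopped in response to a patient's condition, and that condition reflects earlier treatment. Regression on the patient's history then fails to recover the effect of treatment. The structural nested models of Robins (1992, 1998) were designed for this situation. One removes a hypothesized treatment effect from the outcome and asks whether the result still predicts treatment decisions. If all confounders were recorded and the hypothesis is right, it does not.

Lok (2008, 2017) made this reasoning rigorous in continuous time, without rank preservation. Theorem 10.2 of Lok (2008) gives consistent and asymptotically normal estimators of the effect parameter $\psi$. It requires a correct parametric model for the intensity $\lambda$ of treatment changes. It also assumes that the chosen estimating equations have a unique zero and a nonsingular derivative. That paper leaves open the optimal choice of equations and the use of larger models for $\lambda$.

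Later work answers these questions in part. For accelerated failure time effects, Yang, Pieper and Cools (2020) describe the possible influence functions and construct doubly robust estimators with a Cox model for $\lambda$. Wang, Liu and Yang (2024) extend this to intermittent treatment. Both papers regard the score for $\psi$ as intractable and optimize only over equations that are linear in the transformed outcome. Yang (2022) obtains local efficiency for structural nested mean models. Christgau, Petersen and Hansen (2023) allow a nonparametric intensity in a related testing problem, provided that a product of two estimation errors is $o(n^{-1/2})$. At the usual rates for $\alpha$- and $\beta$-Hölder functions of $d$ variables, such a condition means $\alpha\beta>d^2/4$, even if dependence on time is ignored.

This article treats the general model of Lok (2008), for survival and other outcomes. Its main result, Theorem 8.1, gives an asymptotically normal estimator whose covariance is optimal among all of Lok's estimating equations, even those that use the true $\lambda$. In the Hölder case it needs only $\alpha+\beta>d/2$. It covers the Cox model with no condition on the outcome regression. Theorem 9.2 identifies the covariance as the semiparametric efficiency bound, and Theorem 10.1 shows that the threshold $d/2$ is exact. Theorem 4.2 reduces identification, for treatments that can be stopped, to a condition on the parametrization. The price for these results is one more derivative in the parameters than Lok assumes.

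Several tools are borrowed. Least squares regression at each event time comes from Aalen (1980) and McKeague and Sasieni (1994). In the partially linear model, Donald and Newey (1994) showed that the bias of series regression is a product of approximation errors, which gives the threshold $d/2$ there; see also Cattaneo, Jansson and Newey (2018). Our use of infinitely many moment conditions follows Chamberlain (1987) and Carrasco and Florens (2000). Røysland (2011) represents interventions by changes of intensity. The minimax bound uses the mixture method of Robins et al. (2009), with flat-topped perturbations as in Kennedy et al. (2024). The difficulty particular to the present model is that the filtration depends on $\psi$. The estimating functions at false parameter values, and their derivatives even at the true value, involve the patient's future and are not martingales.

## 2. Setting and notation

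We observe $n$ independent copies of $O=(Y,\overline Z_\tau)$. The outcome $Y$ is real and uncensored. The process $Z$ is cadlag on a finite interval $[0,\tau]$ and takes values in a Euclidean space. It records covariates, treatment and, for survival outcomes, vital status. Its history up to $t$ is $\overline Z_t$, and $\mathcal F_t=\sigma(\overline Z_t)$. A univariate adapted counting process $N$, with $N(0)=0$, registers treatment changes.

**Assumption 2.1 (Bounded intensity).** $N$ has an $\mathcal F_t$-intensity $\lambda$ that is bounded by a constant.

In particular, all exponential moments of $N(\tau)$ are finite. Put
$$M(t)=N(t)-\int_0^t\lambda(u)\,du,\qquad \mu(dt,d\omega)=\lambda(t)\,dt\,P(d\omega).$$
We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Time integrals without limits are over $(0,\tau]$, $P_n$ is the sample average, and $^*$ denotes an adjoint. Constants $C$ do not depend on $n$.

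## 3. The model for treatment effect

Let $Y^{(t)}$ be the outcome had treatment been stopped at $t$. The infinitesimal shift-function $D(y,t;\overline Z_t)$ is the right derivative at $u=t$ of
$$F^{-1}_{Y^{(u)}\mid\overline Z_t}\circ F_{Y^{(t)}\mid\overline Z_t}(y).$$
We model it as $D_\psi$, where $\psi$ ranges over a compact convex set $\Psi\subset\mathbb R^p$ with the true value $\psi_0$ in its interior. Define $X_\psi$ by
$$X_\psi(t)=Y-\int_t^\tau D_\psi(X_\psi(u),u;\overline Z_u)\,du. \tag{1}$$

**Assumption 3.1 (Regularity of the model).** Each $D_\psi$ is progressively measurable. Along each path it is bounded and Lipschitz in $y$, uniformly in $t$. The map $\psi\mapsto X_\psi(t)$ has two continuous derivatives, bounded uniformly in $(\psi,t,\omega)$.

Write $X=X_{\psi_0}$, and let $\dot X$ be the gradient of $X_\psi$ at $\psi_0$. Put
$$\mathcal G^\psi_t=\sigma(X_\psi(0),\overline Z_t),\qquad \mathcal G_t=\mathcal G_t^{\psi_0}.$$
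By Picard iteration, the flow of (1) from time $0$ to time $t$, and its inverse, are continuous and adapted. The $\mathcal G^\psi$-predictable processes on $(0,\tau]$ are therefore exactly the processes
$$g^\psi(t)=g_t(X_\psi(t),\overline Z_{t-}),$$
where $g$ is measurable for the product $\mathcal E$ of the Borel and the $\mathcal F$-predictable $\sigma$-algebras.

**Assumption 3.2 (No unmeasured confounding, observable form).** $\lambda$ is also a $\mathcal G_t$-intensity of $N$.

This is the conclusion of Theorem 9.2 of Lok (2008). It is derived there, under regularity conditions, from three premises: no unmeasured confounding, no instantaneous treatment effect, and equality in law of $X(t)$ and $Y^{(t)}$ given $\overline Z_t$. We use no other property of the counterfactuals.

**Example 3.3 (Prophylaxis and survival).** Let $Y$ be survival time, and let $A(t)$ indicate that the patient is alive and receiving prophylaxis. Let $L(t)$ be a bounded vector of covariates. The models in Examples 5.1 and 5.2 of Lok (2008) have the form
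$$D_\psi(y,t;\overline Z_t)=\bigl(1-e^{\psi^\top L(t)}\bigr)A(t).$$
They satisfy Assumption 3.1.

## 4. Identification of treatment effect

Let $\mathcal C$ be the space of $\mathcal E$-measurable real functions $g$ that are continuously differentiable in $y$, with $g$ and $\partial_yg$ bounded. By the monotone class theorem, $\mathcal C$ is dense in $L^2(\nu)$ for every finite measure $\nu$ on $\mathcal E$. Inside integrals, $g$ stands for $g^{\psi_0}$. Define
$$\gamma(g)=-\frac{\partial}{\partial\psi}\Big|_{\psi_0}E\int g^\psi\,dM=-E\int \partial_yg\,\dot X\,dM\in\mathbb R^p.$$

**Assumption 4.1 (Identification).**

(a) There is no $\psi\ne\psi_0$ for which $\lambda$ is a $\mathcal G^\psi_t$-intensity of $N$.

(b) The linear map $\gamma:\mathcal C\to\mathbb R^p$ is onto.

If (a) fails, two parameter values fit the same observed law, and every equation $E\int g^\psi dM=0$ has a second zero. If (b) fails, every system of such equations has a derivative of rank less than $p$. Thus Assumption 4.1 follows from Lok's conditions of a unique zero and a nonsingular derivative, whichever equations are used. The next theorem removes the reference to estimating equations altogether.

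**Theorem 4.2 (Treatments that can be stopped).** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold, and that $D_\psi$ is bounded with bounded continuous first derivatives in $(\psi,y)$. Let $A$ be an adapted cadlag process with values in $\{0,1\}$ such that:*

- *$D_\psi(\cdot,t;\overline Z_t)=0$ for all $\psi$ when $A(t)=0$;*
- *$A$ changes at every jump of $N$, and moves from $0$ to $1$ only at such jumps;*
- *$\lambda(t)>0$ when $A(t-)=1$.*

*Then Assumption 4.1(a) fails if and only if, for some $\psi\ne\psi_0$,*
$$(D_\psi-D_{\psi_0})(X(t),t;\overline Z_t)=0\qquad dt\times P\text{-a.e.} \tag{2}$$
*Assumption 4.1(b) fails if and only if, for some $c\neq0$,*
$$c^\top\partial_\psi D_{\psi_0}(X(t),t;\overline Z_t)=0\qquad dt\times P\text{-a.e.} \tag{3}$$

In Example 3.3, if prophylaxis can be stopped, Assumption 4.1 therefore holds exactly when $E\int A\,LL^\top dt$ is nonsingular.

*Proof.* Equation (2) implies $X_\psi=X$, by uniqueness in (1). Equation (3) implies $c^\top\dot X=0$, by uniqueness in the linearized equation. This proves both "if" statements.

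For the converses we change the intensity so that treatment stops almost at once. Fix $t$, and for $j\ge1$ let $L_j$ solve
$$dL_j(u)=L_j(u-)\{jA(u-)-1\}\,dM(u),\qquad u>t,\quad L_j(t)=1.$$
On $\{L_j(u)>0\}$, treatment does not start in $(t,u]$, so $N$ jumps at most once there. Hence $L_j$ is bounded, and it is a martingale for every $\mathcal G^\psi$ for which $M$ is one.

Put $S_t=\int_t^\tau A\,du$. If $L_j(\tau)>0$ and $S_t>x>0$, then $A=1$ on $[t,t+x]$. Therefore
$$E[L_j(\tau);S_t>x]\le E\Bigl[e^{-(j-1)\int_t^{t+x}\lambda\,du};\,A=1\text{ on }[t,t+x]\Bigr]\to0.$$
It follows that
$$E[L_j(\tau)S_t]\to0\qquad\text{as }j\to\infty. \tag{4}$$

Suppose that $\lambda$ is a $\mathcal G^\psi$-intensity. Let $\xi$ be bounded and $\mathcal F_t$-measurable, and let $f$ be bounded and Lipschitz. The martingale property of $L_j$ in both filtrations gives
$$E\,\xi\{f(X_\psi(t))-f(X(t))\}=E\,L_j(\tau)\,\xi\{f(X_\psi(t))-f(X(t))\}.$$
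Since $|X_\psi(t)-X(t)|\le CS_t$, (4) shows that this is zero. So $(X_\psi(t),\overline Z_t)$ and $(X(t),\overline Z_t)$ have the same law for every $t$.

Now take $f'$ continuous with compact support. Comparing the increments of $f(X_\psi)$ and $f(X)$ over $(t,t']$, and using this equality in law at each time, gives
$$E\int_t^{t'}\xi f'(X(u))\,(D_\psi-D_{\psi_0})(X(u),u;\overline Z_u)\,du=0.$$
The processes $\xi1_{(t,t']}f'(X)$ form a multiplicative class generating the $\mathcal G$-predictable $\sigma$-algebra. The remaining factor is progressive, so it equals a predictable process almost everywhere. This proves (2).

Finally, suppose that $c^\top\gamma(g)=0$ for all $g\in\mathcal C$. The same multiplicative class shows that
$$E\int\kappa\,c^\top\dot X\,dM=0$$
for every bounded $\mathcal G$-predictable $\kappa$. With derivatives evaluated along $X$, put
$$J(t)=\exp\int_0^t\partial_yD_{\psi_0}\,du,\qquad B(t)=\int_0^t J^{-1}c^\top\partial_\psi D_{\psi_0}\,du.$$
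Differentiating (1) gives $c^\top\dot X(t)=J(t)\{B(t)-B(\tau)\}$. The processes $B$ and $1/J$ are bounded and $\mathcal G$-predictable. Hence $E[B(\tau)\int\kappa\,dM]=0$ for all such $\kappa$.

For bounded $\mathcal G_t$-measurable $\xi$, the variable $\xi\{L_j(\tau)-1\}$ has the form $\int\kappa\,dM$. It is also orthogonal to $B(t)$. Therefore
$$E\,\xi\{B(\tau)-B(t)\}=E\,L_j(\tau)\,\xi\{B(\tau)-B(t)\}.$$
Since $|B(\tau)-B(t)|\le CS_t$, this is zero by (4). Thus $B$ is a continuous martingale of finite variation. It vanishes, which proves (3). ∎

## 5. Optimal estimating equations

For $c\in\mathbb R^p$, let $\varphi_c$ be the element of smallest norm in the $L^2(\mu)$-closure of the affine set
$$\mathcal C_c=\{g\in\mathcal C:\gamma(g)=c\}.$$
We approximate $\varphi_c$ by combining a fixed infinite list of estimating equations.

**Definition 5.1 (Rich function).** Let $h_t(y,\overline Z_{t-})$ be $\mathcal E$-measurable with values in $\ell^2$, bounded, and with two bounded continuous derivatives in $y$. We call $h$ *rich* if, for every $g\in\mathcal C$ and every finite measure $\nu$ on $\mathcal E$, there are $a_j\in\ell^2$ with
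$$\langle a_j,h\rangle\to g,\qquad\langle a_j,\partial_yh\rangle\to\partial_yg\qquad\text{in }L^2(\nu).$$

Appendix A constructs a rich function that does not depend on $P$. Fix a rich $h$, and write $H^\psi(t)=h_t(X_\psi(t),\overline Z_{t-})$ and $H=H^{\psi_0}$. Define
$$G(\psi)=E\int H^\psi\,dM,\qquad\Gamma=-\dot G(\psi_0),\qquad\Sigma=\int H\otimes H\,d\mu.$$
Here $\Gamma$ maps $\mathbb R^p$ to $\ell^2$, and $\Gamma^*a=\gamma(\langle a,h\rangle)$. For $0<\rho\le1$ put
$$V_\rho=\{\Gamma^*(\Sigma+\rho)^{-1}\Gamma\}^{-1},\qquad Q_\rho=(\Sigma+\rho)^{-1}\Gamma V_\rho. \tag{5}$$

**Lemma 5.2.** *Under Assumptions 2.1, 3.1, 3.2 and 4.1:*

*(a) $\Gamma$ is injective, and $\|G(\psi)\|\ge\kappa_0|\psi-\psi_0|$ on $\Psi$ for some $\kappa_0>0$.*

*(b) $\varphi_c=c^\top\varphi$ for an $\mathbb R^p$-valued $\mathcal G$-predictable process $\varphi$. Its components are orthogonal in $L^2(\mu)$ to all $\mathcal F$-predictable processes.*

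*(c) Put $V_*=\int\varphi\varphi^\top d\mu$. As $\rho\downarrow0$,*
$$V_\rho\to V_*,\qquad\|Q_\rho^*H-\varphi\|_\mu\to0,\qquad\|Q_\rho\|^2\le C/\rho.$$

*Proof.* Since $\dot X$ is bounded and $\partial_yg$ is $\mathcal G$-predictable,
$$|\gamma(g)|\le CE\int|\partial_yg|\,(dN+\lambda\,dt)\le C\|\partial_yg\|_\mu.$$
For each $g\in\mathcal C$, richness thus provides $a_j$ with $\langle a_j,H\rangle\to g$ in $L^2(\mu)$ and $\Gamma^*a_j\to\gamma(g)$. By Assumption 4.1(b), $\Gamma^*$ is onto, so $\Gamma$ is injective. A correction tending to zero then makes $\Gamma^*a_j=\gamma(g)$ exactly.

Consider the images of $dN\,dP$ and of $\mu$ under the map to $(X_\psi(t),t,\overline Z_{t-})$. If $G(\psi)=0$, richness applied to their sum shows that they agree on $\mathcal C$, and hence on $\mathcal E$. Then $\lambda$ is a $\mathcal G^\psi$-intensity, so $\psi=\psi_0$. Compactness of $\Psi$ and injectivity of $\Gamma$ now give (a).

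By Lagrange multipliers, $a=Q_\rho c$ minimizes
$$\|\langle a,H\rangle\|_\mu^2+\rho\|a\|^2\qquad\text{subject to }\Gamma^*a=c,$$
and the minimum is $c^\top V_\rho c$. By the first paragraph this decreases to $\|\varphi_c\|_\mu^2$ as $\rho\downarrow0$. So $\langle Q_\rho c,H\rangle$ is a minimizing family in $\mathcal C_c$, and the parallelogram law shows that it converges to $\varphi_c$. This proves linearity in $c$ and the two limits. Also $\rho\|Q_\rho c\|^2\le c^\top V_1c$.

Finally, a bounded $\mathcal F$-predictable process belongs to $\mathcal C$ and has $\gamma=0$. Adding multiples of it preserves $\mathcal C_c$, which gives the orthogonality. ∎

If $g=(g_1,\dots,g_p)^\top$ and $\gamma(g_j)$ is the $j$th unit vector, then $c^\top g\in\mathcal C_c$. Consequently
$$\int gg^\top d\mu\ \ge\ V_* . \tag{6}$$
The asymptotic covariance of each estimator of $\psi$ in Theorem 10.2 of Lok (2008) has the form on the left. To see this, take for $g$ the $\psi$-rows of $-V_0^{-1}h^{\theta_0,\psi_0}$, in the notation of Corollary 10.4 there.

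## 6. Estimation of treatment effect

Let $W(t)$ be an $\mathcal F$-predictable summary of the past, with values in a countably generated measurable space, such that
$$\lambda(t)=\lambda_0(t,W(t)).$$
The whole history is one possible choice. Choose $K=K_n\ge1$ measurable regressors $b_k(t,w)$. Let $\Pi(t)$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(b_k(t,W_i(t)))_{i\le n}$, which may be linearly dependent. The matrix $\Pi(t)$ is predictable.

At each treatment change in the sample, regress the vector of jumps on these regressors and keep the residuals:
$$d\widehat M_i(t)=dN_i(t)-\sum_j\Pi_{ij}(t)\,dN_j(t).$$
Put
$$G_n(\psi)=\frac1n\sum_i\int H_i^\psi\,d\widehat M_i,$$
and let $\tilde\psi$ be a measurable minimizer of $\|G_n\|$ over $\Psi$. Define $\widehat V$ and $\widehat Q$ by (5), with $\rho=\rho_n=1/\log n$ and with $\Gamma,\Sigma$ replaced by
$$\widehat\Gamma=-\dot G_n(\tilde\psi),\qquad\widehat\Sigma=P_n\int H^{\tilde\psi}\otimes H^{\tilde\psi}\,dN.$$
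The estimator is
$$\hat\psi=\tilde\psi+\widehat Q^*G_n(\tilde\psi). \tag{7}$$
If $\widehat\Gamma$ is not injective, set $\widehat V$ and $\widehat Q$ equal to zero. The construction involves no sample splitting and no smoothing over time.

Let $m(t,w)=E[H(t)\mid W(t)=w]$, in a bounded and jointly measurable version. We call $m$ the *outcome regression*. A sequence $x_n$ is *negligible* if $x_n(\log n)^j\to0$ for every $j$.

**Assumption 6.1 (Approximation).**

(a) There are deterministic measurable coefficients $c_k(t)\in\mathbb R$ and $c'_k(t)\in\ell^2$ such that, with all functions evaluated at $(t,W(t))$,
$$E\int\Bigl(\lambda_0-\sum_kc_kb_k\Bigr)^2dt\le\varepsilon_n^2,\qquad E\int\Bigl\|m-\sum_kc'_kb_k\Bigr\|^2dt\le\eta_n^2.$$

(b) For each $t$, the range of $W(t)$ is partitioned into cells. Each $b_k(t,\cdot)$ vanishes outside one cell, and $\lambda_0(t,\cdot)$ varies by at most $\zeta_n$ within a cell.

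(c) The sequences $K_n/n$, $\varepsilon_n$, $\zeta_n$ and $\sqrt n\,\varepsilon_n\eta_n$ are negligible.

These are conditions on approximation errors only. Since $m$ is bounded, one may always take $\eta_n=C$.

## 7. Residual treatment changes: two martingale results

The first lemma allows an integrand to depend on the patient's entire record, including the future. The reason it works is that the treatment processes of the other patients keep their intensities when this record is revealed. Put $\delta_n=\varepsilon_n+(K/n)^{1/2}$.

**Lemma 7.1.** *Suppose that Assumptions 2.1 and 6.1(a) hold. Let $\xi(t,O)$ be jointly measurable with values in a separable Hilbert space, with $\|\xi\|\le1$. Put $T_n=n^{-1}\sum_i\int\xi_i\,d\widehat M_i$. Then*
$$E\Bigl\|T_n-E\int\xi\,dM\Bigr\|\le C\delta_n,\qquad E\|T_n\|^q\le C_q\quad(q\ge2).$$

*Proof.* With $R_i=\sum_{j\ne i}\int\xi_i\Pi_{ij}\,dM_j$, we have pathwise
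$$T_n=P_n\int\xi\,dM-\frac1n\sum_i\int\xi_i\Pi_{ii}\,dM_i-\frac1n\sum_iR_i+\frac1n\int\sum_i\xi_i[(I-\Pi)\lambda]_i\,dt. \tag{8}$$
We use $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le K$.

The first term of (8) differs from its mean by $O(n^{-1/2})$ in $L^2$. Since $\Pi_{ii}$ is predictable, the second has expected norm at most
$$\frac2nE\int\sum_i\Pi_{ii}\lambda_i\,dt\le CK/n.$$
Both terms are bounded by $P_nN(\tau)+C$, which has bounded moments of every order.

The norm of the last term is at most $n^{-1/2}\int|(I-\Pi)\lambda|\,dt$. This is bounded by a constant. Its expectation is at most $C\varepsilon_n$, because $I-\Pi$ is a contraction that annihilates the regressors.

For $R_i$, enlarge the filtration of the sample by revealing $O_i$ at time zero. By independence, the $M_j$ with $j\ne i$ remain martingales, and they have no common jumps. The integrands $\xi_i\Pi_{ij}$ are now predictable. Thus $E\|R_i\|^2\le CE\int\Pi_{ii}\,dt$, and
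$$\frac1n\sum_iE\|R_i\|\le C(K/n)^{1/2}.$$

The quadratic variation of $R_i$ is at most $J_i=\sum_j\int\Pi_{ij}^2\,dN_j$. The process
$$\exp\Bigl\{\sum_j\int_0^t\Pi_{ij}^2\,dN_j-\sum_j\int_0^t\bigl(e^{\Pi_{ij}^2}-1\bigr)\lambda_j\,du\Bigr\}$$
is a supermartingale, and its second sum is bounded by a constant. So $Ee^{J_i}\le C$. The Burkholder–Davis–Gundy inequality $E\|R\|^q\le C_qE[R]^{q/2}$ holds for martingales in Hilbert space [Marinelli and Röckner (2016)]. It bounds $E\|R_i\|^q$, and Minkowski's inequality finishes the proof. ∎

At the true parameter the bias is smaller.

**Lemma 7.2.** *Under Assumptions 2.1, 3.1, 3.2 and 6.1(a),*
$$\sqrt n\,G_n(\psi_0)=\frac1{\sqrt n}\sum_i\int[(I-\Pi)H]_i\,dM_i+B_n, \tag{9}$$
*where the first term has bounded second moment and $E\|B_n\|\le\sqrt n\,\varepsilon_n\eta_n+C\varepsilon_n$.*

*Proof.* Symmetry of $\Pi$ gives (9) with
$$B_n=\frac1{\sqrt n}\int\sum_iH_i[(I-\Pi)\lambda]_i\,dt.$$
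The first term of (9) is a martingale integral in the product of the filtrations $\mathcal G$. Its second moment is bounded because $I-\Pi$ is a contraction.

Write $H_i=m_i+e_i$, with $m_i=m(t,W_i(t))$. Since $I-\Pi$ is a projection, we may replace $m_i$ by $[(I-\Pi)m]_i$ in $B_n$. By Cauchy–Schwarz, this part contributes at most $\sqrt n\,\varepsilon_n\eta_n$ to $E\|B_n\|$.

For almost every $t$, the $e_i$ are independent, centered and bounded given $W_1(t),\dots,W_n(t)$. These variables determine $(I-\Pi)\lambda$. Hence
$$E\Bigl\|\sum_ie_i[(I-\Pi)\lambda]_i\Bigr\|^2\le CE|(I-\Pi)\lambda|^2.$$
Taking square roots and integrating over $t$ bounds the remaining contribution by $C\varepsilon_n$. ∎

## 8. Consistency and asymptotic normality

**Theorem 8.1 (Asymptotic normality with optimal covariance).** *Suppose that Assumptions 2.1 (bounded intensity), 3.1 (regularity), 3.2 (no unmeasured confounding), 4.1 (identification) and 6.1 (approximation) hold. Then the estimator (7) satisfies*
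$$\sqrt n(\hat\psi-\psi_0)=\frac1{\sqrt n}\sum_{i=1}^n\int\varphi_i\,dM_i+o_P(1)\ \rightsquigarrow\ \mathcal N(0,V_*), \tag{10}$$
*where $\varphi_i$ is the process $\varphi$ for patient $i$. Moreover, $\widehat V\to V_*$ in probability.*

By (6), no estimator in Theorem 10.2 of Lok (2008) has a smaller asymptotic variance in any direction. We do not assume that the outcome has a density, or that $\varphi$ is bounded or smooth. The matrix $V_*$ may be singular, in which case some contrasts are estimated with error $o_P(n^{-1/2})$. Otherwise $\widehat V$ gives valid Wald confidence regions.

*Proof.* *Step 1: the preliminary estimator.* Lemma 7.1 applies to the first two derivatives of $H^\psi$ in $\psi$. So for each $\psi$,
$$E\|\dot G_n(\psi)-\dot G(\psi)\|\le C\delta_n,\qquad E\bigl\{\|\dot G_n(\psi)\|^{2p}+\|\ddot G_n(\psi)\|^{2p}\bigr\}\le C.$$
On a bounded convex domain in $\mathbb R^p$, the Sobolev norm $W^{1,2p}$ controls the Hölder norm of order $1/2$ [Adams and Fournier (2003), Theorem 4.12]. Apply this to $\langle a,\dot G_n\rangle$ and take the supremum over unit vectors $a$. We obtain
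$$\|\dot G_n(\psi)-\dot G_n(\psi')\|\le L_n|\psi-\psi'|^{1/2},\qquad EL_n\le C. \tag{11}$$

Let $\Delta_n=\sup_\Psi\|\dot G_n-\dot G\|$. Since $\dot G$ is Lipschitz, a net of mesh $x\le1$ gives $E\Delta_n\le C(x^{-p}\delta_n+x^{1/2})$. Thus
$$E\Delta_n\le C\delta_n^{1/(2p+1)}. \tag{12}$$
Lemma 5.2(a), convexity of $\Psi$ and the definition of $\tilde\psi$ give
$$(\kappa_0-\Delta_n)|\tilde\psi-\psi_0|\le\|G_n(\tilde\psi)-G_n(\psi_0)\|\le2\|G_n(\psi_0)\|. \tag{13}$$
By Lemma 7.2, $\tilde\psi-\psi_0=O_P(n^{-1/2})$.

*Step 2: the weights.* By (11) and Lemma 7.1,
$$\|\widehat\Gamma-\Gamma\|=O_P(n^{-1/4}+\delta_n).$$
Since $H^\psi$ is bounded and Lipschitz in $\psi$, Chebyshev's inequality in Hilbert–Schmidt norm gives $\|\widehat\Sigma-\Sigma\|=O_P(n^{-1/2})$. Both operators are nonnegative, so
$$\|(\widehat\Sigma+\rho)^{-1}-(\Sigma+\rho)^{-1}\|\le\rho^{-2}\|\widehat\Sigma-\Sigma\|.$$
These errors stay negligible after multiplication by any power of $1/\rho_n$. Also $V_\rho\le V_1$. Hence $\widehat V-V_{\rho_n}$ and $\widehat Q-Q_{\rho_n}$ tend to zero in probability. In particular $\widehat V\to V_*$.

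Write $Q=Q_{\rho_n}$, so that $\|Q\|^2\le C\log n$. By (11),
$$G_n(\tilde\psi)=G_n(\psi_0)-\widehat\Gamma(\tilde\psi-\psi_0)+O_P(n^{-3/4}).$$
With probability tending to one, $\widehat Q^*\widehat\Gamma$ is the identity. Therefore (7) and Lemma 7.2 yield
$$\sqrt n(\hat\psi-\psi_0)=\frac1{\sqrt n}\sum_i\int[(I-\Pi)Q^*H]_i\,dM_i+o_P(1). \tag{14}$$

*Step 3: the projection has no first-order effect.* The part of (14) that contains $\Pi$ has second moment
$$\frac1nE\int\sum_i\lambda_i\,\bigl|[\Pi Q^*H]_i\bigr|^2dt.$$
Split $H=m+e$ as in Lemma 7.2. Conditional independence gives
$$\frac1nE\int\sum_i\lambda_i\bigl|[\Pi Q^*e]_i\bigr|^2dt\le\frac CnE\int\sum_i\Pi_{ii}|Q^*e_i|^2dt\le C\|Q\|^2\frac Kn\to0.$$

By Assumption 6.1(b), $\Pi$ is block diagonal with one block per cell. Bound $\lambda_i$ by its maximum in the block and use that the block is a contraction. This gives, for any $x_1,\dots,x_n$,
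$$\sum_i\lambda_i|[\Pi x]_i|^2\le\sum_i(\lambda_i+\zeta_n)|x_i|^2.$$
The contribution of $m$ is therefore at most $\|Q^*m\|_\mu^2+C\zeta_n\|Q\|^2$, and the second term tends to zero.

Because $\lambda$ is a function of $(t,W(t))$, the process $Q^*m$ is the $L^2(\mu)$-projection of $Q^*H$ onto such functions. By Lemma 5.2(b), the projection of $\varphi$ is zero. Thus
$$\|Q^*m\|_\mu\le\|Q^*H-\varphi\|_\mu\to0.$$
So $\Pi$ can be dropped from (14). By the martingale isometry and Lemma 5.2(c), we can then replace $Q^*H$ by $\varphi$. The central limit theorem gives (10). ∎

We now verify Assumption 6.1 in two settings. For $a>0$, the $C^a$ norm of a function on $[0,1]^d$ bounds its derivatives up to order $\lceil a\rceil-1$, together with the Hölder constants of exponent $a-\lceil a\rceil+1$ of the highest ones. The $C^0$ norm is the supremum norm, with no continuity required. The same definitions apply to functions with values in a Banach space.

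Suppose that $W(t)\in[0,1]^d$ while the patient is at risk of a treatment change. At other times put $W(t)=\dagger$, with $\lambda_0(t,\dagger)=0$. Divide $[0,1]^d$ into $k^d$ equal cubes, where
$$k=\bigl\lceil n^{1/d}e^{-\sqrt{\log n}}\bigr\rceil.$$
As regressors take the monomials of degree at most $d/2$ restricted to each cube, and the indicator of $\dagger$.

**Corollary 8.2 (Nonparametric treatment process).** *Suppose that Assumptions 2.1, 3.1, 3.2 and 4.1 hold. Suppose also that*
$$\sup_t\|\lambda_0(t,\cdot)\|_{C^\alpha}<\infty,\qquad\sup_t\|m(t,\cdot)\|_{C^\beta}<\infty,$$
*for some $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta>d/2$. Then the conclusions of Theorem 8.1 hold with these regressors.*

*Proof.* Replace $\alpha$ and $\beta$ by their minima with $\lfloor d/2\rfloor+1$. Their sum still exceeds $d/2$. Taylor expansion on each cube, at each fixed $t$, gives
$$\varepsilon_n=Ck^{-\alpha},\qquad\eta_n=Ck^{-\beta},\qquad\zeta_n=Ck^{-\min(\alpha,1)}.$$
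Also $K\le Ck^d$. Assumption 6.1(c) follows. ∎

The estimator does not use $\alpha$ or $\beta$. The law of $W(t)$ is arbitrary, and $\lambda$ need not be bounded away from zero. If $\alpha>d/2$, we can take $\beta=0$, and the condition on $m$ holds automatically. This includes the Cox model $\lambda_0(t,w)=a(t)e^{\theta^\top w}$ with bounded covariates and any bounded measurable baseline $a$. It also includes bounded time-varying coefficients $\theta(t)$ and Aalen's additive model.

**Corollary 8.3 (Parametric treatment process).** *Suppose that Assumptions 2.1, 3.1, 3.2 and 4.1 hold. Let $\lambda=\lambda_{\theta_0}$, where the predictable processes $\lambda_\theta$ and their first two derivatives are uniformly bounded near $\theta_0$. Let $\hat\theta$ be root-$n$ consistent. Then regressors can be constructed from $\hat\theta$ so that the conclusions of Theorem 8.1 hold.*

*Proof.* Let $W(t)$ be the whole history. First take a deterministic sequence $\theta_n=\theta_0+O(n^{-1/2})$. Form cells by cutting the range of $\lambda_{\theta_n}(t)$ into intervals of length $n^{-1/4}$. On each cell use $\lambda_{\theta_n}$ and its first derivatives as regressors. Then
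$$K=O(n^{1/4}),\quad\zeta_n=O(n^{-1/4}),\quad\varepsilon_n=O(n^{-1}),\quad\eta_n=O(1),$$
so Theorem 8.1 applies.

Now use Le Cam's device of rounding $\hat\theta$ to a lattice of mesh $n^{-1/2}$. With probability arbitrarily close to one, the result is one of a bounded number of such deterministic values. The leading term of (10) and the limit $V_*$ are the same for all of them. A union bound finishes the proof. ∎

## 9. Efficiency

Inequality (6) compares estimating equations. To compare $\hat\psi$ with all estimators we need a differentiability condition on the law. At a false $\psi$, the variable $X_\psi(0)$ does help to predict treatment changes. We ask that this predictive effect be differentiable in quadratic mean.

**Assumption 9.1 (Differentiable intensity).** For $\psi$ near $\psi_0$, $N$ has a $\mathcal G^\psi$-intensity $r_\psi\lambda$ under $P$. The process $r_\psi$ is positive and $\mathcal G^\psi$-predictable, and $\sup_t|\log r_\psi(t)|$ is bounded by a finite $\mathcal G_0^\psi$-measurable variable. For some $\mathbb R^p$-valued $\mathcal G$-predictable $s\in L^2(\mu)$,
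$$\bigl\|\sqrt{r_\psi}-1+\tfrac12(\psi-\psi_0)^\top s\bigr\|_\mu=o(|\psi-\psi_0|).$$

A least favorable submodel is obtained by changing the intensity $r_\psi\lambda$ back to $\lambda$:
$$\frac{dP_\psi}{dP}=\exp\Bigl\{-\int\log r_\psi\,dN+\int(r_\psi-1)\lambda\,dt\Bigr\}. \tag{15}$$
This construction is the same for survival and other outcomes.

**Theorem 9.2 (Efficiency bound).** *Suppose that Assumptions 2.1, 3.1, 3.2, 4.1 and 9.1 hold, and put $\mathcal I=\int ss^\top d\mu$.*

*(a) $\mathcal I$ is nonsingular, $\varphi=\mathcal I^{-1}s$ and $V_*=\mathcal I^{-1}$.*

*(b) $P_\psi$ is a probability law. It satisfies Assumptions 2.1 and 3.2 with true value $\psi$ and the same intensity $\lambda$.*

*(c) For every $c\in\mathbb R^p$,*
$$\sum_{i=1}^n\log\frac{dP_{\psi_0+c/\sqrt n}}{dP}(O_i)=\frac{c^\top}{\sqrt n}\sum_{i=1}^n\int s_i\,dM_i-\frac12c^\top\mathcal Ic+o_P(1).$$

Part (c) is local asymptotic normality, so the convolution and local asymptotic minimax theorems apply [van der Vaart and Wellner (1996), Theorems 3.11.2 and 3.11.5]. The limit law of any regular estimator is $\mathcal N(0,V_*)$ convolved with another law. For subconvex losses, no estimator has local asymptotic minimax risk below that of $\mathcal N(0,V_*)$. By (b), these bounds hold even when $\lambda$ is known. Under Assumption 6.1, nothing is therefore lost to first order by not knowing it.

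*Proof.* For $g\in\mathcal C$, use $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$ and the uniform convergence $g^\psi\to g$. This gives
$$E\int g^\psi dM=\int g^\psi(r_\psi-1)\,d\mu=-(\psi-\psi_0)^\top\langle g,s\rangle_\mu+o(|\psi-\psi_0|).$$
So $\gamma(g)=\langle g,s\rangle_\mu$, and Assumption 4.1(b) makes $\mathcal I$ nonsingular. Since $\mathcal C$ is dense, the closure of $\mathcal C_c$ consists of all $\mathcal G$-predictable $g\in L^2(\mu)$ with $\langle g,s\rangle_\mu=c$. Its shortest element is $c^\top\mathcal I^{-1}s$, which proves (a).

The density (15) is the terminal value of the stochastic exponential of
$$\int_0^t(r_\psi^{-1}-1)(dN-r_\psi\lambda\,du).$$
Consider the $\mathcal G_0^\psi$-event on which the bound for $|\log r_\psi|$ is at most $j$. There this local martingale is dominated by the integrable variable $\exp\{jN(\tau)+Ce^j\}$. Letting $j\to\infty$ shows that (15) has mean one. By Girsanov's theorem for point processes [Brémaud (1981), Chapter VI], the change of measure multiplies the $\mathcal G^\psi$-intensity by $r_\psi^{-1}$. The new intensity is $\lambda$, which is $\mathcal F$-predictable. This proves (b).

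Part (c) is proved in Appendix B. ∎

The estimator is also regular when the intensity varies. Take a path $P_x$ in the model that is differentiable in quadratic mean, with score $\dot\ell$ and parameter $\psi_0+xc$. Suppose that its intensities $\lambda_x$ are uniformly bounded and that $(\lambda_x-\lambda)/x\to\kappa\lambda$ in $L^1(dt\times P)$, for an $\mathcal F$-predictable $\kappa\in L^2(\mu)$. For $g\in\mathcal C$,
$$E_x\int g^{\psi_0+xc}(dN-\lambda_x\,dt)=0.$$
The integrals have uniformly bounded second moments, so differentiation at $x=0$ gives
$$E\Bigl[\dot\ell\int g\,dM\Bigr]=c^\top\gamma(g)+\langle g,\kappa\rangle_\mu.$$
Let $g\to\varphi_{c'}$ within $\mathcal C_{c'}$, for arbitrary $c'$. Lemma 5.2(b) then yields $E[\dot\ell\int\varphi\,dM]=c$. Regularity follows from (10) and Le Cam's third lemma.

The efficient score $\int s\,dM$ can be made explicit. Take the conditional mean of $\dot X(t)$ given $(t,X(t)=y,\overline Z_{t-})$ under $dN\,dP$, subtract the same conditional mean under $\mu$, and call the difference $v_t(y)$. Then $\gamma(g)=-\int\partial_yg\,v\,d\mu$. Suppose that $X(t)$ has conditional density $f_t$ given $\overline Z_{t-}$, and that $f_tv_t$ is absolutely continuous. Integration by parts gives
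$$s(t)=\frac{\partial_y\{f_t(y)v_t(y)\}}{f_t(y)}\Big|_{y=X(t)}.$$
This is a continuous-time counterpart of the optimal equations proposed in discrete time by Robins (1997). The estimator (7) requires neither $f_t$ nor $v_t$.

**Example 9.3 (Prophylaxis and survival, continued).** Take $L(t)=1$, baseline covariates $W$ only, and $U=X(0)$. Prophylaxis starts at time $T$ if $T<\min(U,\tau)$, and continues until death or $\tau$. Given $W$, let $T$ have a bounded hazard and be independent of $U$. Let $U$ have a positive conditional density $f$ on $(0,\infty)$, with $f'/f$ continuous and uniformly bounded.

For a patient at risk of starting treatment at $t$,
$$X_\psi(t)=U+(e^{\psi-\psi_0}-1)J_T(U),\qquad J_T(u)=\bigl(\min\{u-T,\,e^{\psi_0}(\tau-T)\}\bigr)_+.$$
For fixed $T\ge t$, this is an increasing piecewise linear bijection of $(t,\infty)$. Let $f_T^\psi$ be the image of $f$ under it. By Bayes' formula,
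$$r_\psi(t)=\frac{f_t^\psi(y)}{E[f_T^\psi(y)\mid T\ge t,W]}\Big|_{y=X_\psi(t)}.$$
We have $\log(f_T^\psi/f)=O(|\psi-\psi_0|)$ uniformly. Locally uniformly away from the two kinks of $J_T$,
$$f_T^\psi=f-(\psi-\psi_0)(fJ_T)'+o(|\psi-\psi_0|).$$
Dominated convergence verifies Assumption 9.1, with
$$s(t)=\frac{(fv_t)'}{f}(U),\qquad v_t(y)=J_t(y)-E[J_T(y)\mid T\ge t,W].$$
In general this is not linear in $U$, so equations linear in the transformed outcome lose information.

## 10. The smoothness threshold

The threshold in Corollary 8.2 is already needed in a simple special case. Let $\tau=1$, and let $W\in[0,1]^d$ be a baseline covariate with arbitrary law. Treatment starts at time $T$, and
$$N(t)=1\{T\le t\},\qquad Z(t)=(W,N(t)),\qquad S=(1-T)_+,\qquad Y=U+\psi_0S.$$
The variables $U$ and $T$ are independent given $W$. This is the model $D_\psi=\psi N(t)$, with $Y^{(t)}=U+\psi_0(t-T)_+$. Take $\Psi=[-1,1]$ and $|\psi_0|\le1/2$.

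Let $f_0$ be the standard logistic density. Let $\mathcal P(\alpha,\beta)$ consist of the laws for which:

- the hazard of $T$ satisfies $\lambda_0\ge1/4$ and $\|\lambda_0(t,\cdot)\|_{C^\alpha}\le2$ for $t\le1$;
- the conditional density of $U$ satisfies $f(\cdot\mid w)\ge f_0/2$, and $w\mapsto f(\cdot\mid w)$ has $C^\beta$ norm at most $2$ as a map into $L^1(\mathbb R)$.

For the function $h$ of Appendix A, $m(t,w)=\int h_t(u,w)f(u\mid w)\,du$ has bounded $C^\beta$ norm. So these laws meet the smoothness conditions of Corollary 8.2.

Let $R_n$ be the infimum of all $r$ for which some estimator $\check\psi$ satisfies
$$\sup_{P\in\mathcal P(\alpha,\beta)}P(|\check\psi-\psi_0|>r)\le\tfrac14.$$

**Theorem 10.1 (Exact threshold).** *Let $\alpha>0$ and $\beta\ge0$. Then $R_n=O(n^{-1/2})$ if and only if $\alpha+\beta\ge d/2$. If $\alpha+\beta<d/2$, there is a $c_0>0$ such that*
$$R_n\ge c_0\,n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}.$$

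*Proof.* *Upper bound.* Use $\tilde\psi$ with the scalar function $h(y)=\arctan y$. Richness entered (12) and (13) only through the constant $\kappa_0$, which we now bound directly. Put $x=\psi-\psi_0$ and $q_W(z)=E[h(U-xz)\mid W]$. Then
$$G(\psi)=E\int\lambda(t)\{q_W(1-t)-q_W(S)\}\,dt.$$
Since $f\ge f_0/2$, the ratio $-q_W'/x$ is uniformly bounded away from zero on $[0,1]$. Also $S\le1-t$ when $\lambda(t)>0$, and $P(T>1\mid W)\ge e^{-2}$. Thus $|G(\psi)|\ge\kappa_0|x|$ with one $\kappa_0>0$ for the whole class.

Use the regressors of Corollary 8.2 with $k=\lceil\theta n^{1/d}\rceil$, for a small constant $\theta>0$. Then $\delta_n\le C\theta^{d/2}+o(1)$. By (12), we can choose $\theta$ so that $P(\Delta_n>\kappa_0/2)\le1/8$ for large $n$. If $\alpha+\beta\ge d/2$, then $\sqrt n\,\varepsilon_n\eta_n=O(1)$. All these bounds are uniform over the class. Lemma 7.2, (13) and Markov's inequality give $R_n=O(n^{-1/2})$.

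*Lower bound.* Let $\alpha+\beta<d/2$. For a small constant $c>0$, put
$$k=\lceil n^{2/(d+2\alpha+2\beta)}\rceil,\qquad a=ck^{-\alpha},\qquad b=ck^{-\beta},\qquad\psi_1=ab.$$
Then $k^d\ge n$. Divide $[0,1]^d$ into $k^d$ cubes. On each, place a rescaled copy $\chi$ of a fixed smooth function with values in $[0,1]$, supported in the interior and equal to $1$ on the concentric cube of half the side. Let $W$ be uniform on the union of these smaller cubes.

Let $\pi$ be the law of $S$ when $T$ is uniform on $[0,2]$. For $0<x<1$ define
$$\xi_x(z)=1\{z\ge x\}-\frac{1-x}2,\qquad\bar f(y)=\int f_0(y-\psi_1z)\,\pi(dz).$$
Then $\int\xi_x\,d\pi=0$. The fundamental theorem of calculus gives, for $0\le z\le1$,
$$f_0(y-\psi_1z)=\bar f(y)-ab\int_0^1\xi_x(z)f_0'(y-\psi_1x)\,dx. \tag{16}$$

We construct two priors. For each cube draw fair signs $\sigma,\sigma'$ and a uniform $x\in(0,1)$, all independently. Under both priors, the density of $T$ given $W=w$ is
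$$\tfrac12\{1+a\sigma\chi(w)\xi_x((1-t)_+)\},\qquad0\le t\le2.$$
The remaining components are
$$\begin{aligned}
\text{first prior:}\quad&\psi_0=0,&&f(u\mid w)=\bar f(u)-b\sigma\chi(w)f_0'(u-\psi_1x);\\
\text{second prior:}\quad&\psi_0=\psi_1,&&f(u\mid w)=f_0(u)-b\sigma'\chi(w)f_0'(u).
\end{aligned}$$
For $t\le1$, the hazard is a smooth function of $a\sigma\chi(w)$, uniformly in $t$ and $x$. It therefore differs from $1/(2-t)$ by $O(ak^\alpha)=O(c)$ in $C^\alpha$. Since $|f_0'|,|f_0''|\le f_0$, we have $f/f_0=1+O(c)$, and $f-f_0$ has $C^\beta$ norm $O(c)$. For small $c$, both priors are supported on $\mathcal P(\alpha,\beta)$.

Condition on $W_1,\dots,W_n$. Under either mixture, different cubes are independent. By (16), a patient who is alone in a cube has the same law under both mixtures, namely
$$(S,Y)\sim\pi(dz)\,f_0(y-\psi_1z)\,dy.$$

Consider a cube with $\ell\ge2$ patients, and take densities relative to $\prod_i\pi(dz_i)f_0(y_i)\,dy_i$. Put $\phi=-f_0'/f_0$. Given the draws, the factor for patient $i$ lies in $[1/2,2]$ and equals
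$$\{1+a\sigma\xi_x(z_i)\}\{1+b\sigma''\phi(y_i)\}+O(\psi_1),$$
uniformly. Here $\sigma''=\sigma$ under the first prior and $\sigma''=\sigma'$ under the second. Dropping the remainders changes the product by at most $C^\ell\psi_1$.

After this, and after averaging over the signs, the two products differ by the product of two terms. These are the odd parts in $\sigma$ of $\prod_i\{1+a\sigma\xi_x(z_i)\}$ and of $\prod_i\{1+b\sigma\phi(y_i)\}$. They are bounded by $\ell2^\ell a$ and $\ell2^\ell b$. So the two mixture densities differ by at most $C^\ell\psi_1$. Both are at least $2^{-\ell}$, so their squared Hellinger distance is at most $C^\ell\psi_1^2$.

Squared Hellinger distance is subadditive over independent cubes. Averaging over the $W_i$, its value for the whole sample is at most
$$k^d\psi_1^2\sum_{\ell\ge2}\frac{(Cn/k^d)^\ell}{\ell!}\le C'\frac{n^2\psi_1^2}{k^d}\le C'c^4.$$
For small $c$, the mixtures are thus within $1/4$ in total variation. Any test between them has an error probability of at least $3/8$ under one of them. Hence $R_n\ge\psi_1/2$, which is the stated bound. ∎

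## 11. Discussion and extensions

Two features of the continuous-time model drive these results. First, regression across patients at a single time is a predictable operation. It preserves the martingale structure, so dependence on time never has to be estimated. Second, the optimal integrand is orthogonal to every function of the observed past. The regression therefore removes confounding without changing the limiting variance, even if it approximates the outcome regression poorly.

The scope has limits. Like Lok (2008), we assume a bounded intensity and no censoring. Theorem 8.1 is a statement at each fixed law, and its tuning sequences were chosen for asymptotic validity, not for performance in small samples. The efficiency bound refers to models that restrict only $D$ and $\lambda$. When $\beta>0$, smoothness of $m$ is a regularity condition at the true law, and the submodel (15) need not preserve it.

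At $\alpha+\beta=d/2$ we obtain the root-$n$ rate but not efficiency. Below the threshold we do not claim that the exponent in Theorem 10.1 is attained. Aronow and Lopatto (2026) show that the analogous exponent can fail for variance estimation with a rough covariate distribution. The exact rate in that range, and the extension to censored outcomes, are left for future work.

## Appendix A. A rich function

Give $C^1(\mathbb R)$ the separable metric of locally uniform convergence of a function and its derivative. For each positive integer $r$, choose a countable dense subset of
$$\{u\in C^1(\mathbb R):|u|\le r,\ |u'|\le r\}$$
whose members have bounded continuous second derivatives. This is possible by mollification. List all the chosen functions as $u_1,u_2,\dots$.

The $\mathcal F$-predictable $\sigma$-algebra on $(0,\tau]$ is generated by $t$ and the processes $1\{t>q\}\arctan Z_j(q)$. Here $q\in[0,\tau)$ is rational and $Z_j$ is a coordinate of $Z$. List all finite products of these, including the constant $1$, as $w_1,w_2,\dots$. By the monotone class theorem, their span is dense in $L^2$ of every finite measure on this $\sigma$-algebra. Put
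$$h_t(y,\overline Z_{t-})=\bigl(c_{jl}\,u_j(y)\,w_l(t)\bigr)_{j,l\ge1}.$$
Choose $c_{jl}>0$ so that the $(j,l)$ coordinate and its first two derivatives in $y$ are bounded by $2^{-j-l}$. For Section 10, require the same bound for its derivatives up to order $j+l$ in the finitely many values of $Z$ on which it depends. In that section $h$ then has bounded derivatives of every order in $w$.

To prove richness, let $g\in\mathcal C$ with $|g|,|\partial_yg|\le r$. Regard $g$ as a predictable map into $C^1(\mathbb R)$. It is a pointwise limit of simple maps $\sum_j1_{E_j}u_j$, with disjoint predictable sets $E_j$ and functions $u_j$ that obey the same bounds. By dominated convergence, these and their derivatives converge in $L^2(\nu)$. Finally, approximate each $1_{E_j}$ in $L^2(\nu)$ by a linear combination of the $w_l$. Since $u_j$ and $u_j'$ are bounded, this gives Definition 5.1. ∎

## Appendix B. Local asymptotic normality

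We prove Theorem 9.2(c). Put
$$\psi=\psi_0+c/\sqrt n,\qquad u=\sqrt{r_\psi}-1,\qquad dM^\psi=dN-r_\psi\lambda\,dt.$$
By Assumption 9.1, $-2\sqrt n\,u\to c^\top s$ in $L^2(\mu)$. By uniform integrability, there are $a_n\downarrow0$ with $a_n\le1/2$ and
$$n\int_{\{|u|>a_n\}}u^2\,d\mu=o(a_n^2).$$
On $\{|u|>a_n\}$, each of $1$, $r_\psi$ and $|r_\psi-1|$ is at most $4u^2/a_n^2$. So this set has $\mu$-measure $o(1/n)$. The expected number of jumps of $N_1,\dots,N_n$ in it tends to zero, as does its contribution to $\sum_i\int(r_{\psi,i}-1)\lambda_i\,dt$.

With $\bar u=u1\{|u|\le a_n\}$, the log likelihood ratio is therefore
$$-2\sum_i\int\log(1+\bar u_i)\,dN_i+\sum_i\int(2\bar u_i+\bar u_i^2)\lambda_i\,dt+o_P(1).$$
The $L^2(\mu)$ convergence and the law of large numbers give $\sum_i\int\bar u_i^2\lambda_i\,dt\to c^\top\mathcal Ic/4$ in probability. The sum $\sum_i\int\bar u_i^2\,dN_i$ has the same limit, because $\sum_i\int\bar u_i^2\,dM_i^\psi$ has variance $O(a_n^2)$. Expanding the logarithm and using $r_\psi=(1+u)^2$, we obtain
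$$-2\sum_i\int\bar u_i\,dM_i^\psi-\tfrac12c^\top\mathcal Ic+o_P(1).$$
The summands are independent and centered. It thus suffices to show that
$$-2\sqrt n\int\bar u\,dM^\psi\to\int c^\top s\,dM\qquad\text{in }L^2(P). \tag{17}$$

The two sides belong to different filtrations, so we compare them through a function $g\in\mathcal C$. The process $g_n=g^\psi1\{|u|\le a_n\}$ is $\mathcal G^\psi$-predictable. The martingale isometry gives
$$\limsup_n\Bigl\|\int(-2\sqrt n\,\bar u-g_n)\,dM^\psi\Bigr\|_{L^2(P)}\le2\|c^\top s-g\|_\mu.$$
Next, $\int g_n\,dM^\psi\to\int g\,dM$ in probability. Indeed, $g^\psi\to g$ uniformly, $r_\psi=1+O(a_n)$ where $|u|\le a_n$, and the complementary set was handled above. These integrals are bounded by $C\{1+N(\tau)\}$, so the convergence also holds in $L^2(P)$. Finally,
$$\Bigl\|\int(g-c^\top s)\,dM\Bigr\|_{L^2(P)}=\|g-c^\top s\|_\mu.$$
Since $\mathcal C$ is dense, (17) follows. ∎
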